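# Sharp Complexity of Two Conjugate Gradient Methods under the Best Strong Wolfe Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LMYCD1 and LMYCD2 conjugate gradient methods of Liu, Ma, and Yin converge globally under the strong Wolfe line search. We determine how fast the best choice of step lengths can make them in the worst case. Let the objective, possibly nonconvex, have an $L$-Lipschitz gradient and initial optimality gap at most $\Delta$. Put $M=L\Delta/\epsilon^2$, where $\epsilon$ is the gradient tolerance, and let $\sigma\le 1/2$ be the curvature parameter of the line search. For $M$ at least a constant multiple of $\ln(1/\sigma)$, we construct one smooth function, in dimension proportional to $M$, on which *every* strong Wolfe run of either method takes $\Omega(M/\sigma)$ iterations. The shortest admissible step attains $O(M/\sigma)$ on the whole class. The corresponding sharp order is $M/\sigma^2$ for the JMJ method, from which the two methods were derived, and $e^{\Theta(M)}$ for the Dai–Yuan method. The lower bounds follow from a converse of the Zoutendijk inequality that holds for all monotone two-term methods.

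## 1. Introduction

The conjugate gradient method (CGM) is a standard tool for the unconstrained problem

$$\min\{f(x)\mid x\in R^n\}, \tag{1}$$

where $f$ is smooth with gradient $g$. Writing $g_k=g(x_k)$, its iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$

The step length $\alpha_k>0$ is commonly required to satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{3}$$

with $0<\delta<\sigma<1$. The second inequality bounds by $\sigma$ the *line search error*

$$r_k=|s_k|,\qquad\text{where } s_k=\frac{g_{k+1}^Td_k}{-g_k^Td_k}.$$

The Fletcher–Reeves (FR) [1], Dai–Yuan (DY) [2], and Jiang–Ma–Jian (JMJ) [3] parameters are

$$\beta_{k+1}^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \beta_{k+1}^{DY}=\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)},\quad \beta_{k+1}^{JMJ}=\Big(1-\frac{|g_{k+1}^Td_k|}{\|g_{k+1}\|\|d_k\|}\Big)\beta_{k+1}^{DY}. \tag{4}$$

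Liu, Ma, and Yin [4] modified the JMJ formula by means of the conjugate descent parameter. Their two formulas can be rewritten as

$$\beta_{k+1}^{LMYCD1}=(1-r_k)\beta_{k+1}^{DY},\qquad \beta_{k+1}^{LMYCD2}=(1-r_k)\beta_{k+1}^{FR}. \tag{5}$$

They proved sufficient descent and $\liminf_k\|g_k\|=0$ under (3), with $\sigma<1/2$ for LMYCD2, but gave no rate.

In (5), the line search chooses both the next point and the damping of the conjugate parameter. It is therefore natural to ask how far the results of [4] can be improved by choosing the steps well. An example with one slow run cannot answer this question, because a different line search might avoid that run.

The closest earlier results are the following. The convergence proofs in [4] follow the arguments of Zoutendijk [5], Al-Baali [6], and Dai and Yuan [2]. Powell [7] observed that FR with exact line search preserves a bad search angle on a two-dimensional spherical quadratic. Das Gupta et al. [8] obtained worst-case bounds and examples for FR and the Polak–Ribière–Polyak method with exact line search on strongly convex functions. For nonconvex functions, Chan–Renous-Legoubin and Royer [9] proved complexity bounds for a CGM with restarts, and Carmon et al. [10] proved a lower bound of order $M=L\Delta/\epsilon^2$ for all first-order methods. We know of no earlier lower bound for (4) or (5) that exceeds this order and holds for every admissible choice of steps.

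In this paper, we construct a function on which every run of LMYCD1 or LMYCD2 with $\sigma\le1/2$ that reaches $\|g\|\le\epsilon$ in $N$ steps satisfies

$$1+\ln N+\sum_{k<N}r_k\ \ge\ cM. \tag{6}$$

Here $c>0$ is an absolute constant, $M$ exceeds an absolute constant, and the dimension is proportional to $M$. The reverse inequality holds on the whole function class, with a constant depending on $\delta$. Thus, these methods need line search errors in order to avoid exponential complexity.

Optimizing over all strong Wolfe steps, even with complete knowledge of $f$, gives the orders in Table 1. In this sense, the modification made in [4] improves the JMJ method by a factor of order exactly $1/\sigma$. No strong Wolfe line search can remove the remaining factor $1/\sigma$.

**Table 1:** Worst-case number of iterations under the best strong Wolfe steps, for $\sigma\le1/2$, $M\ge C\ln(1/\sigma)$ with $C$ an absolute constant, and unrestricted dimension.

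| Method | Iterations |
|---|---|
| LMYCD1, LMYCD2 | $\Theta(M/\sigma)$ |
| JMJ | $\Theta(M/\sigma^2)$ |
| DY; FR with $\sigma\le1/4$ | $e^{\Theta(M)}$ |

The construction borrows three ideas. Coordinates are released one at a time, as in [10]. The iterates must pass a chain of nearly stationary regions, as in Du et al. [11]. Rotational symmetry preserves a bad direction, as in [7]. The new point is that a bad direction is forced again at every link of the chain, whatever steps are chosen.

Section 2 describes the methods and estimates their search angles. Section 3 constructs the function and proves the converse of the Zoutendijk inequality. Section 4 derives the complexity results, and Section 5 concludes.

## 2. Methods and Angle Properties

All five methods are instances of the following scheme.

> **Algorithm 1.**
>
> **Initialization.** Take $x_1\in R^n$, $\epsilon>0$, and $0<\delta<\sigma\le1/2$, with $\sigma\le1/4$ for FR. Set $k=1$.
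>
> **Step 1.** Terminate if $\|g_k\|\le\epsilon$.
>
> **Step 2.** Form $d_k$ by (2), using the selected formula from (4) or (5).
>
> **Step 3.** Choose any $\alpha_k>0$ satisfying (3). Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

A *run* is any sequence generated in this way. It has *length* $N$ if it terminates at $x_{N+1}$. The range of $\sigma$ includes both values used in the experiments of [4].

Each parameter has the form $\beta_{k+1}=\varphi_k\beta_{k+1}^{DY}$ or $\beta_{k+1}=\varphi_k\beta_{k+1}^{FR}$, with $0\le\varphi_k\le1$. We call DY, JMJ, and LMYCD1 the *first group*, and FR and LMYCD2 the *second group*. Let $\theta_k\in[0,\pi]$ be the angle between $d_k$ and $-g_k$, and put

$$t_k=\frac{-g_k^Td_k}{\|g_k\|^2},\qquad W_k=\frac{\|d_k\|^2}{(g_k^Td_k)^2}=\frac1{\|g_k\|^2\cos^2\theta_k}.$$

Set $Q_k=W_k$ in the first group and $Q_k=t_k^2W_k=\|d_k\|^2/\|g_k\|^4$ in the second. In both groups, $Q_1=\|g_1\|^{-2}$.

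### 2.1. Sufficient Descent and the Direction Recursion

The next lemma is the classical recursion of [2, 6] with the damping factor retained.

**Lemma 1.** *In Algorithm 1, $2/3\le t_k\le2$, and*

$$Q_{k+1}=\lambda_k^2Q_k+\frac{w_k}{\|g_{k+1}\|^2},\qquad \frac{w_k}{\|g_{k+1}\|^2Q_{k+1}}\ge\frac34\cos^2\theta_{k+1}, \tag{7}$$

*where $0\le\lambda_k\le1$ and $0<w_k\le2$. Moreover:*

*(i) In the first group, $3/4\le w_k\le1$ and $\frac12(1-\varphi_k)\le1-\lambda_k\le\frac32(1-\varphi_k)$.*

*(ii) For DY and FR, $\lambda_k=1$.*

*(iii) For LMYCD1 and LMYCD2, $e^{-2r_k}\le\lambda_k\le1/(1+r_k)$.*

*Proof.* We have $t_1=1$. In the first group, (2) gives

$$t_{k+1}=1-\frac{\varphi_ks_k}{1+s_k}\in[2/3,2].$$

In the second group, $t_{k+1}=1-\varphi_ks_kt_k$ and $|\varphi_ks_k|\le1/4$, so $t_k\in[2/3,4/3]$ by induction.

Squaring $\beta_{k+1}d_k=d_{k+1}+g_{k+1}$ gives

$$\|d_{k+1}\|^2=\beta_{k+1}^2\|d_k\|^2+(2t_{k+1}-1)\|g_{k+1}\|^2.$$

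In the first group, divide by $(g_{k+1}^Td_{k+1})^2$. This yields the identity in (7) with

$$\lambda_k=\frac{\varphi_k}{1+s_k(1-\varphi_k)}=1-\frac{1-\varphi_k}{t_{k+1}},\qquad w_k=\frac{2t_{k+1}-1}{t_{k+1}^2}.$$

In the second group, divide by $\|g_{k+1}\|^4$ to obtain it with $\lambda_k=\varphi_k$ and $w_k=2t_{k+1}-1$.

In both groups, the quotient in (7) equals $(2t_{k+1}-1)t_{k+1}^{-2}\cos^2\theta_{k+1}$. Since $(2t-1)/t^2=1-(1-1/t)^2\in[3/4,1]$ for $t\in[2/3,2]$, we obtain (7), (i), and (ii).

For (iii), $\lambda_k$ is one of the numbers

$$\frac{1-r_k}{1+r_k^2}\le1-r_k\le\frac1{1+r_k},$$

and $-\ln(1-r)+\ln(1+r^2)\le(2\ln2+\frac12)r\le2r$ for $0\le r\le1/2$. □

**Lemma 2.** *If $\|g_k\|>\epsilon$ for $1\le k\le N$ in Algorithm 1, then*

$$\sum_{k=1}^N\cos^2\theta_k\le1+2\ln\frac{2N\|g_1\|^2}{\epsilon^2}+2\sum_{k<N}e_k, \tag{8}$$

*where $e_k=4r_k$ for LMYCD1 and LMYCD2, $e_k=9r_k^2$ for JMJ, and $e_k=0$ for DY and FR.*

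*Proof.* Put $R_k=Q_{k+1}/Q_k$. We claim that

$$\tfrac12\cos^2\theta_{k+1}\le\ln R_k+e_k. \tag{9}$$

By (7), $\lambda_k^2\le R_k(1-\frac34\cos^2\theta_{k+1})$. Taking logarithms and using Lemma 1(ii)–(iii) proves (9) for all methods except JMJ.

For JMJ, put $\eta_k=1/(\|g_{k+1}\|\sqrt{Q_k})$. Then

$$1-\varphi_k=r_k\eta_k,\qquad R_k=\lambda_k^2+w_k\eta_k^2,\qquad \cos^2\theta_{k+1}=\eta_k^2/R_k. \tag{10}$$

Lemma 1(i) and the Cauchy–Schwarz inequality give

$$1\le(\lambda_k+\tfrac32r_k\eta_k)^2\le(\lambda_k^2+\tfrac14\eta_k^2)(1+9r_k^2).$$

Hence

$$R_k(1-\tfrac12\cos^2\theta_{k+1})=R_k-\tfrac12\eta_k^2\ge\lambda_k^2+\tfrac14\eta_k^2\ge\frac1{1+9r_k^2},$$

and (9) follows by taking logarithms.

Finally, sum (9) over $k<N$. Since $\cos\theta_1=1$ and (7) gives $Q_N\le2N/\epsilon^2$, we obtain (8). □

## 3. A Function That Is Hard for Every Run

Given $L,\Delta,\epsilon>0$, put $M=L\Delta/\epsilon^2$. We consider pairs $(f,x_1)$, in any finite dimension, that satisfy the following assumptions:

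**(H1)** The set $\{x\mid f(x)\le f(x_1)\}$ is bounded, and $f(x_1)-\inf f\le\Delta$.

**(H2)** The function $f$ is differentiable, and its gradient is $L$-Lipschitz on $R^n$.

### 3.1. The Zoutendijk Inequality

By (H2) and the second inequality in (3),

$$\alpha_k\ge\bar\alpha_k:=\frac{(1-\sigma)|g_k^Td_k|}{L\|d_k\|^2}.$$

The first inequality then gives $f(x_k)-f(x_{k+1})\ge\delta(1-\sigma)/(LW_k)$. Summing, we obtain the quantitative form of Zoutendijk's condition [5]: if $\|g_k\|>\epsilon$ for $k\le N$, then

$$\sum_{k=1}^N\cos^2\theta_k\le\sum_{k=1}^N\frac1{\epsilon^2W_k}\le\frac{2M}\delta. \tag{11}$$

We shall prove a converse for a class of iterations much wider than Algorithm 1. Call $x_1,\dots,x_{N+1}$ a *monotone two-term sequence* for $f$ if, for $1\le k\le N$,

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k\in\operatorname{span}\{g_k,d_{k-1}\},\qquad f(x_{k+1})\le f(x_k),$$

where $d_0=0$, the vectors $g_k,d_k$ are nonzero, and the $\alpha_k$ are arbitrary real numbers.

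### 3.2. The Construction

Let $\rho=1/100$ and $I=[1-\rho,1+\rho]$. Fix a $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,1/4]$, $\chi=0$ on $[1,\infty)$, and $-2\le\chi'\le0$. Put

$$\psi(\zeta)=\chi\big((\zeta-1)^2/\rho^2\big),\qquad b(\zeta)=\tfrac12(\zeta^2-1)\psi(\zeta).$$

Both functions vanish outside $I$, and

$$b(1)=\psi'(1)=0,\quad b'(1)=\psi(1)=1,\quad |b|\le1.01\rho,\quad b'(\zeta)\le\zeta\ \text{ on }I. \tag{12}$$

The last inequality holds because $\psi\le1$ and $(\zeta^2-1)\psi'(\zeta)\le0$.

For $z\in R^n$, write $q_i=z_1^2+\dots+z_{i-1}^2$, with the conventions $q_1=0$ and $z_{n+1}=1$. Define

$$h(z)=\sum_{i=1}^n\Big[\frac{z_i^2}2-b(z_i)\psi(z_{i+1})\Big(1-\frac\rho{10}\chi(q_i/\rho^2)\Big)\Big]. \tag{13}$$

Each bracket is nonnegative, and the $i$th bracket is at least $0.47$ if $z_i\in I$.

For $0\le j\le n$, let $p_j=(0,\dots,0,1,\dots,1)$ have $j$ zeros, and let $E_j$ be the span of the first $j$ coordinate vectors. Put

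$$V_j=p_j+E_j,\qquad B_j=\{z\mid\|z-p_j\|<\rho\}.$$

**Lemma 3.** *The function $h$ is $C^\infty$, nonnegative, and has bounded level sets. Its gradient is Lipschitz with a constant $L_0$ independent of $n$. Moreover, $h(p_0)=n/2$, $\|\nabla h(p_0)\|=\rho/10$, and*

$$\nabla h(z)\in E_j\quad\text{for all }z\in V_j\setminus B_j. \tag{14}$$

*Proof.* Smoothness and nonnegativity are clear. The level sets are bounded because $h(z)-\|z\|^2/2$ is bounded.

The Hessian of $\sum_ib(z_i)\psi(z_{i+1})$ is tridiagonal, with entries bounded independently of $n$. The function $b(z_i)\psi(z_{i+1})\chi(q_i/\rho^2)$ is supported in the closed set $\{z_i\in I,\ q_i\le\rho^2\}$. Its Hessian has norm bounded independently of $n$, since $\|\nabla q_i\|\le2\rho$ and $\|\nabla^2q_i\|\le2$ on that set. These sets are pairwise disjoint, because $z_i\in I$ implies $q_l>\rho^2$ for $l>i$. This proves the existence of $L_0$.

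If $z\in V_j$ and $i>j$, then $z_l=1$ for all $l\ge i$, and (12) gives

$$\partial_ih(z)=\frac\rho{10}\chi(q_i/\rho^2).$$

Since $q_i\ge q_{j+1}=\|z-p_j\|^2$, this proves (14). At $z=p_0$, the same formula gives $\nabla h(p_0)=(\rho/10,0,\dots,0)$. Finally, $h(p_0)=n/2$ because $b(1)=0$. □

Next, for $1\le j\le n$, we describe the gradient on the set

$$S_j=\{z\in V_j\setminus B_j\mid h(z)\le(n-j+1+\rho^2)/2\}.$$

We identify $E_j$ with $R^{j-1}\times R$.

**Lemma 4.** *Let $z\in S_j$, and write $X=z-p_j=(y,\zeta)$ and $g=\nabla h(z)$. Then $g=(ay,\gamma)$ for some scalars $a,\gamma$, and the following hold:*

*(i) If $\zeta\notin I$, then $g=X$.*

*(ii) If $\zeta\in I$, then $X^Tg\ge\min\{\|y\|,0.99\}\|g\|$.*

*(iii) In both cases, $\|X\|\le2$, $\|g\|\ge\rho/11$, and $X^Tg\ge\frac\rho2\|g\|$.*

*Proof.* On $V_j$, each of the last $n-j$ brackets in (13) equals $1/2$. The first $j$ brackets at $z$ therefore sum to at most $(1+\rho^2)/2<0.94$, so at most one of $z_1,\dots,z_j$ lies in $I$. Hence every product $b(z_i)\psi(z_{i+1})$ with $i<j$ vanishes near $z$. In a neighborhood of $z$ in $V_j$, we thus have

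$$h=\frac{n-j}2+\frac{\|y\|^2+\zeta^2}2-b(\zeta)\Big(1-\frac\rho{10}\chi(\|y\|^2/\rho^2)\Big).$$

This gives $\|X\|^2\le1+\rho^2+2|b(\zeta)|\le4$. Together with (14), it also gives $g=(ay,\gamma)$, where

$$a=1+\frac{b(\zeta)}{5\rho}\chi'(\|y\|^2/\rho^2),\qquad \gamma=\zeta-b'(\zeta)\Big(1-\frac\rho{10}\chi(\|y\|^2/\rho^2)\Big).$$

If $\zeta\notin I$, then $g=X$, and (iii) follows from $\|X\|\ge\rho$.

Now let $\zeta\in I$. By (12),

$$\tfrac12\le a\le\tfrac32,\qquad \gamma\ge\frac{\zeta\rho}{10}\chi(\|y\|^2/\rho^2)\ge0.$$

Consequently,

$$X^Tg=a\|y\|^2+\zeta\gamma\ge\min\{\|y\|,\zeta\}(a\|y\|+\gamma)\ge\min\{\|y\|,0.99\}\|g\|,$$

which is (ii). We finish (iii) in two cases.

If $\|y\|\ge\rho/2$, then $\|g\|\ge a\|y\|\ge\rho/4$, and (ii) gives $X^Tg\ge\frac\rho2\|g\|$.

If $\|y\|<\rho/2$, then $\|g\|\ge\gamma\ge\rho/11$ and $a\|y\|\le3\rho/4\le9\gamma$. Thus $\|g\|\le10\gamma$, and $X^Tg\ge\zeta\gamma\ge0.099\|g\|\ge\frac\rho2\|g\|$. □

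### 3.3. A Converse of the Zoutendijk Inequality

The key fact is that each passage from $B_{j-1}$ to $B_j$ requires a fixed contribution to $\sum\cos^2\theta_k$.

**Lemma 5.** *Let $x_1=p_0,\ x_2,\dots,x_{N+1}$ be a monotone two-term sequence for $h$ with $\|\nabla h(x_{N+1})\|<\rho/11$. Then*

$$\sum_{k=1}^N\cos^2\theta_k\ge\frac{n\rho^2}{128}.$$

*Proof.* Let $k_j$ be the first index with $x_{k_j}\in B_j$, so $k_0=1$. Since $x_1\in V_j$, induction with (14) shows that $x_k\in V_j$ for $k\le k_j$ and $g_k,d_k\in E_j$ for $k<k_j$. If $B_j$ is never reached, these inclusions hold throughout.

Suppose that $k_{j-1}$ exists. Since $V_{j-1}\cap B_j=\emptyset$, the ball $B_j$ has not been reached by that index. At $x_{k_{j-1}}$, every coordinate either equals $1$ or has absolute value less than $\rho$. Hence

$$h(x_{k_{j-1}})=\tfrac12\|x_{k_{j-1}}\|^2<(n-j+1+\rho^2)/2.$$

By monotonicity, the iterates from this index on lie in $S_j$ until they reach $B_j$. They must reach it, because $x_{N+1}\notin S_j$ by Lemma 4(iii). Therefore

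$$1=k_0<k_1<\dots<k_n\le N+1,\qquad x_k\in S_j\ \text{ for }k_{j-1}\le k<k_j.$$

Fix $j\ge2$, and put $l=k_{j-1}-1$ and $m=k_j-1$. We claim that

$$\sum_{k=l}^m\cos^2\theta_k\ge(\rho/8)^2. \tag{15}$$

Suppose not. Then $|\cos\theta_k|<\rho/8$ for $l\le k\le m$. Also, the product of $\sin\theta_k$ over any subset of these indices exceeds $1/2$, since $\prod(1-\cos^2\theta_k)\ge1-\sum\cos^2\theta_k$.

For vectors $u,v$, write $[u,v]=(\|u\|^2\|v\|^2-(u^Tv)^2)^{1/2}$ for the area that they span. It is unchanged when a multiple of one vector is added to the other. If $v$ is a unit vector and $g\ne0$, splitting $X$ into its components along and orthogonal to $v$ gives

$$[X,v]\ge\frac{X^Tg}{\|g\|}-\|X\|\frac{|v^Tg|}{\|g\|}. \tag{16}$$

For $l\le k\le m$, write $X_k=x_k-p_j=(y_k,\zeta_k)$ and $v_k=d_k/\|d_k\|$. Let a prime denote projection onto $E_{j-1}$, and put

$$A_k=[y_k,v_k'],\qquad D_k=[X_k,v_k].$$

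Thus, $D_k$ is the distance from $p_j$ to the $k$th search line. We reach a contradiction in three steps.

*(a) We have $A_k\ge\rho/8$ for $l\le k\le m$.* Since $x_l\in S_{j-1}$ and $d_l\in E_{j-1}$, we have $A_l=[x_l-p_{j-1},v_l]$. Lemma 4(iii) for $S_{j-1}$ and (16) give

$$A_l\ge\rho/2-2(\rho/8)=\rho/4.$$

For $l<k\le m$, write $d_k=\mu_kg_k+\beta_kd_{k-1}$. Projecting orthogonally to $g_k$ gives

$$\|d_k\|\sin\theta_k\le|\beta_k|\,\|d_{k-1}\|. \tag{17}$$

By Lemma 4, $g_k'$ is a multiple of $y_k$. Also, $y_k=y_{k-1}+\alpha_{k-1}d_{k-1}'$. Hence

$$[y_k,d_k']=|\beta_k|\,[y_k,d_{k-1}']=|\beta_k|\,[y_{k-1},d_{k-1}'].$$

With (17), this gives $A_k\ge A_{k-1}\sin\theta_k$, and (a) follows.

*(b) If $l<k\le m$ and $\zeta_k\in I$, then $D_k>2\rho$.* If $\|y_k\|\ge3\rho$, then Lemma 4(ii) and (16) give $D_k\ge3\rho-\rho/4>2\rho$.

Otherwise, $0<\|y_k\|<3\rho$, where positivity follows from (a). Let $u$ be the component of $v_k'$ orthogonal to $y_k$. Then $\|u\|=A_k/\|y_k\|\ge1/24$. The vector $(u,0)$ is orthogonal to $X_k$, and its inner product with $v_k$ is $\|u\|^2$. The component of $v_k$ orthogonal to $X_k$ therefore has norm at least $\|u\|$, so

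$$D_k\ge\|X_k\|\|u\|\ge0.99/24>2\rho.$$

*(c) We have $D_m>\rho$.* Since $\zeta_{l+1}=1$, there is a last index $i\in\{l+1,\dots,m\}$ with $\zeta_i\in I$. For $i<k\le m$, Lemma 4(i) gives $g_k=X_k$. Thus

$$[X_k,d_k]=|\beta_k|\,[X_{k-1},d_{k-1}],$$

and (17) gives $D_k\ge D_{k-1}\sin\theta_k$. By (b), $D_m\ge D_i/2>\rho$.

However, $x_{m+1}=x_{k_j}$ lies both on the $m$th search line and in $B_j$, so $D_m<\rho$. This contradiction proves (15).

For $j=1$, the sum over $1\le k<k_1$ is at least $\cos^2\theta_1=1$. Each index occurs in at most two of these $n$ sums, and the lemma follows. □

**Theorem 1.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. If $M\ge C_0$, there are a $C^\infty$ function $f$ in dimension $n=\lfloor M/C_0\rfloor$ and a point $x_1$ satisfying (H1), (H2), and $\epsilon<\|g_1\|\le2\epsilon$, such that every monotone two-term sequence from $x_1$ with $\|g_{N+1}\|\le\epsilon$ satisfies*

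$$\sum_{k=1}^N\cos^2\theta_k\ge c_0M. \tag{18}$$

*Proof.* We may take $L_0\ge1$. Put $\ell=1200L_0\epsilon/L$ and $C_0=720000L_0$, and define

$$f(x)=\frac{L\ell^2}{L_0}h(x/\ell),\qquad x_1=\ell p_0.$$

By Lemma 3, (H2) holds, the level sets are bounded, and

$$f(x_1)-\inf f\le nC_0\epsilon^2/L\le\Delta.$$

Moreover, $g(x)=1200\epsilon\,\nabla h(x/\ell)$. Hence $\|g_1\|=1.2\epsilon$, and $\|g(x)\|\le\epsilon$ implies $\|\nabla h(x/\ell)\|\le\rho/12$.

The scaling preserves angles and monotone two-term sequences. Lemma 5 and $n\ge M/(2C_0)$ now give (18) with $c_0=\rho^2/(256C_0)$. □

This function depends only on $L$, $\Delta$, and $\epsilon$. It is the same for all conjugate parameters, line searches, and values of $\delta$ and $\sigma$.

## 4. Complexity Results

### 4.1. The Shortest Admissible Step

Under (H1)–(H2), there is a smallest $\alpha>0$ such that

$$g(x_k+\alpha d_k)^Td_k=\sigma g_k^Td_k,$$

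because $f$ is bounded below. Up to this point, the directional derivative is at most $\sigma g_k^Td_k<\delta g_k^Td_k$. This $\alpha$ is therefore the smallest step satisfying (3). We call it the *shortest step*. It has the largest permitted error, $r_k=\sigma$.

The shortest step is at least $\bar\alpha_k$, and $f$ decreases along it. By (H2),

$$f(x_{k+1})\le f(x_k+\bar\alpha_kd_k)\le f(x_k)-\frac{1-\sigma^2}{2LW_k}.$$

For shortest steps, (11) thus improves to

$$\sum_{k=1}^N\frac1{\epsilon^2W_k}\le\frac83M. \tag{19}$$

**Lemma 6.** *Suppose that (H1)–(H2) hold and $\|g_k\|>\epsilon$ for $1\le k\le N$ in Algorithm 1. Put $Z=\sum_{k=1}^N1/(\epsilon^2Q_k)$. Then $Z\le9M/(2\delta)$, and $Z\le6M$ for shortest steps. Moreover:*

*(i) For all five methods, $1+\ln N\le4Z$.*

*(ii) For LMYCD1 and LMYCD2, $\sum_{k<N}r_k\le5Z$.*

*(iii) For JMJ with shortest steps, $\sigma^2N\le5Z$.*

*Proof.* The upper bounds on $Z$ follow from (11), (19), and $Q_k\ge\frac49W_k$. Put $m_k=\epsilon^2Q_k$. By Lemma 1, $m_1\le1$ and $m_{k+1}\le\lambda_k^2m_k+2$ for $k<N$.

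(i) We have $m_k\le2k$, so $Z\ge\frac12\sum_{k\le N}1/k\ge(1+\ln N)/4$.

(ii) Define $\bar m_1=2$ and $\bar m_{k+1}=\bar m_k/(1+r_k)+2$. Then $\bar m_k\ge2$, and Lemma 1(iii) gives $m_k\le\bar m_k$. Also,

$$(1+r_k)\frac{\bar m_{k+1}}{\bar m_k}=1+\frac{2(1+r_k)}{\bar m_k}\le1+\frac3{m_k}.$$

Taking logarithms, summing, and using $\bar m_N\ge\bar m_1$, we obtain $\sum_{k<N}\ln(1+r_k)\le3Z$. Since $\ln(1+r)\ge2r/3$ on $[0,1/2]$, (ii) follows.

(iii) By (10), Lemma 1(i), and $r_k=\sigma$,

$$m_{k+1}/m_k\le\lambda_k+\eta_k^2\le1-\tfrac12\sigma\eta_k+\eta_k^2.$$

Thus, $m_{k+1}>m_k$ is possible only if $\eta_k>\sigma/2$, which implies $m_k<4/\sigma^2$. Since $w_k\le1$, we always have $m_{k+1}\le m_k+1$. Hence $m_k\le4/\sigma^2+1\le5/\sigma^2$ for all $k\le N$, and $Z\ge\sigma^2N/5$. □

In particular, every run terminates. We can now relate the length of a run to its line search errors.

**Theorem 2.** *For a run of LMYCD1 or LMYCD2 of length $N\ge1$, with $0<\delta<\sigma\le1/2$, put*

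$$P=1+\ln N+\sum_{k<N}r_k.$$

*(i) Under (H1)–(H2), every run has $P\le41M/\delta$, and the run with shortest steps has $P\le54M$.*

*(ii) If $M\ge C_0$, every run on the pair $(f,x_1)$ of Theorem 1 has $P\ge c_0M/8$.*

*Proof.* Lemma 6 gives $P\le9Z$, which proves (i).

Every run of Algorithm 1 is a monotone two-term sequence. On the pair of Theorem 1, (18), (8), and $\|g_1\|\le2\epsilon$ therefore give

$$c_0M\le1+2\ln(8N)+2\sum_{k<N}e_k\le6+2\ln N+2\sum_{k<N}e_k. \tag{20}$$

With $e_k=4r_k$, the right-hand side is at most $8P$. □

**Remark 1.** Part (ii) quantifies the cost of an increasingly accurate line search on this function. If $r_k\le k^{-a}$ for some $0<a<1$, then $P\le2N^{1-a}/(1-a)$, so

$$N\ge\big((1-a)c_0M/16\big)^{1/(1-a)}.$$

If $r_k\le1/k$, and in particular if all errors vanish, then $P\le2(1+\ln N)$ and $N\ge\exp(c_0M/16-1)$.

### 4.2. The Best Line Search

For each method, define

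$$N^*=\sup_{(f,x_1)}\ \min\{\text{length of a run on }(f,x_1)\},$$

where the supremum is over all pairs satisfying (H1)–(H2). Since the run is chosen after the function, a lower bound on $N^*$ applies to every implementation of (3), including one that is randomized or knows $f$ completely.

**Theorem 3.** *Let $M\ge C_0$ and $0<\delta<\sigma\le1/2$, with $\sigma\le1/4$ for FR. Put $\tau=\sigma$ for LMYCD1 and LMYCD2, $\tau=\sigma^2$ for JMJ, and $\tau=0$ for DY and FR. Then*

$$\frac{c_0}{18}M\le1+\ln N^*+\tau N^*\le55M. \tag{21}$$

*In particular, $N^*=e^{\Theta(M)}$ for DY and FR. For the other three methods, if also $M\ge(72/c_0)\ln(1/\sigma)$, then*

$$\frac{c_0M}{72\tau}\le N^*\le\frac{55M}\tau. \tag{22}$$

*The upper bounds hold for the run with shortest steps.*

*Proof.* Inequality (20) holds for all five methods, and $e_k\le9\tau$. Every run on the pair of Theorem 1 therefore satisfies

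$$c_0M\le18(1+\ln N+\tau N).$$

For the upper bound, take any pair satisfying (H1)–(H2) with $\|g_1\|>\epsilon$, and use shortest steps. By Lemma 6, $Z\le6M$ and $1+\ln N\le4Z$. For LMYCD1 and LMYCD2,

$$\tau N=\sigma+\sum_{k<N}r_k\le\tfrac12+5Z.$$

For JMJ, $\tau N\le5Z$. Thus, in all five cases,

$$1+\ln N+\tau N\le54M+\tfrac12\le55M.$$

Since the left-hand side is increasing and unbounded in $N$, (21) follows.

Finally, if $\tau>0$, then $1+\ln N^*\le\tau N^*+\ln(1/\tau)$. Hence

$$c_0M/18\le2\tau N^*+2\ln(1/\sigma)\le2\tau N^*+c_0M/36,$$

which gives the lower bound in (22). The upper bound is immediate from (21). □

**Remark 2.** Inequality (19) also holds for steepest descent with shortest steps. There $W_k=\|g_k\|^{-2}$, so that method terminates within $8M/3$ steps. In the range of (22), every run of LMYCD1 or LMYCD2 on the function of Theorem 1 is therefore slower than this steepest descent run by a factor $\Omega(1/\sigma)$.

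**Remark 3.** The paper [4] also permits $1/2<\sigma<1$ for LMYCD1. In that range, (18) directly gives $N\ge c_0M\ge c_0M/(2\sigma)$, so the lower bound of order $M/\sigma$ persists.

## 5. Conclusion

We have constructed a function on which the Zoutendijk inequality has a converse for every monotone two-term method. For $\sigma\le1/2$ and sufficiently small $\epsilon$, it follows that the best worst-case complexity available to LMYCD1 and LMYCD2 under the strong Wolfe conditions is $\Theta(L\Delta/(\sigma\epsilon^2))$. The shortest admissible step, which has the largest permitted error, attains this order.

The results count iterations rather than line search evaluations, and the absolute constants have not been optimized. The hard function is nonconvex and its dimension grows with $L\Delta/\epsilon^2$. The corresponding questions in fixed dimension and for convex functions are not settled here.
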